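# Exact Intervention Distances and a Converse Small-Gain Theorem for Collision Avoidance Under a Linear Velocity-Tracking Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper investigates how late, and how abruptly, a safety controller may act on mobile agents whose velocity-tracking errors are bounded through an input-to-output stability (IOS) gain by the rate of the velocity reference. Let the gain be linear with slope $\tau$, and let the commands have speed at most $\bar v$ and rate at most $\bar v/\tau$. Over all safe controllers with bounded references, the infimal clearance at which the command is first overruled is $2\tau\bar v$ from an obstacle and $4\tau\bar v$ from another agent. This holds in every dimension and for any number of bodies. For a nonlinear gain and slowly varying commands, the clearance needed among arbitrary obstacles is determined within a factor of four, and exactly if the gain is convex.

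We then consider bounded memoryless controllers that must tolerate every actuation system of gain $\tau$. Near each nominally reachable configuration, such a controller is either discontinuous or Lipschitz, and in the latter case it obeys a small-gain inequality with a sharp constant. Consequently, the standard quadratic programming (QP) controller can be driven to collision in $\mathbb R^3$ for every $\tau>0$. For one agent and one obstacle on a line, with command rate at most $\bar v/(\sqrt3\tau)$, the infimal clearance over continuous memoryless controllers is $(1+\sqrt3)\tau\bar v$.

## I. Introduction

Collision avoidance for vehicles and robots is commonly organized in two layers. An outer layer edits a velocity command, often by a QP with control barrier function constraints [2], [3], and an inner loop tracks the result. The inner loop is imperfect, so the outer layer must act early and gently.

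Several methods give sufficient conditions for this architecture to be safe. Input-to-state safety treats the tracking error as a bounded disturbance [4]. The model-free approach of [5] asks that tracking converge faster than the barrier may decay. Integral quadratic constraints cover unmodeled input dynamics [6].

The starting point of this paper is the work of Wu, Liu, Egerstedt and Jiang [1], where the tracking error is bounded by an IOS gain of the reference's rate of change. This closes a loop: an error moves the agent, the motion changes the reference, and the change permits a larger error. In [1], the feasible set is reshaped to make the QP solution Lipschitz, and a small-gain analysis shows that suitable margins and speed limits exist.

Reshaping has since been extended to cascades and quadratic constraints [7], [8], and a conic reformulation is given in [9]. Without such modifications, a strictly feasible QP has a continuous solution that need not be Lipschitz [11]. The consequences for the nominal closed loop are examined in [10].

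These results leave two questions. How much clearance does the IOS model really require? And are Lipschitz continuity and small gain needed for safety, or only for its proof?

Our first contribution answers the first question for a linear gain $\tau$ and command rate at most $\bar v/\tau$. A delay of length $\tau$ has gain $\tau$, which suggests the clearance $\tau\bar v$. The correct value is twice as large. We construct one actuation system that erases the effect of every bounded maneuver over a period of almost $2\tau$, even if the controller knows the model. A decentralized stopping law, which knows only the gain and measures only positions, matches this bound. We also give bounds for nonlinear gains.

The second contribution concerns bounded memoryless controllers that are safe for all actuation systems of gain $\tau$. Near nominally reachable configurations, continuity forces both Lipschitz continuity and a small-gain inequality. On a line, this identifies the best continuous memoryless controller, which is the conventional QP with a particular square-root rate function.

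Some ingredients have a history. Necessity of small gain for robust stability, shown by constructing a time-varying perturbation that amplifies a signal in stages, is classical [12]–[14]. Our amplification argument and the use of weights follow that tradition. Example 2 realizes Robinson's degeneracy [11] with spherical obstacles. Games between bounded acceleration and bounded velocity go back to Isaacs [15], although here one player's bound is set by the other's past actions. Square-root braking profiles appear in [3], and distributed-delay feedback in [16]. To the best of our knowledge, the exact distances and the converse theorem for safety are new.

Section II formulates the problem, and Section III gives two examples. Section IV presents the stopping law and the main results, which are proved in Section V. Section VI concludes.

### Notations

We write $|\cdot|$ for the Euclidean norm, $\Pi_R$ for the projection onto the closed ball of radius $R$ about the origin, and $\mathbf 1$ for the vector of ones. For a signal $u$, $\|u\|_t$ is the essential supremum of $|u|$ on $[0,t)$, and $\mathrm{Lip}(u;I)\in[0,\infty]$ is its Lipschitz constant on $I$. Class $\mathcal K$ has its usual meaning. For a stacked vector $x=(x_i)$ and positive weights $w=(w_i)$, set $|x|_w=\max_i|x_i|/w_i$. The induced matrix norm is $\|\cdot\|_w$.

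## II. Problem Formulation and Preliminaries

There are $n_a\ge1$ agents and finitely many stationary obstacles in $\mathbb R^n$, with at least two bodies in total. Agent $i$ obeys

$$\dot p_i=v_i,\qquad \dot z_i=f_i(z_i,v_i^*),\qquad v_i=g_i(z_i,v_i^*),\tag{1}$$

where $f_i$ and $g_i$ are locally Lipschitz. The controller turns a command $v_i^c$ into a reference $v_i^*$, and $\tilde v_i=v_i-v_i^*$ is the tracking error. A *collision* occurs when an agent is at distance less than $D>0$ from another body. Solutions are understood in the sense of Carathéodory.

### A. Assumptions on the Actuation Systems and the Commands

**Assumption 1 (Actuation with gain $\gamma\in\mathcal K$).** There are $c_{\tilde v}\ge1$, $\lambda>0$ and locally Lipschitz $\alpha_1,\alpha_2\in\mathcal K$ such that, for every $z_i(0)$, every bounded locally Lipschitz $v_i^*$ and all $t\ge0$,

$$|\tilde v_i(t)|\le c_{\tilde v}\exp(-\lambda t)|z_i(0)|+\gamma(\|\dot v_i^*\|_t),\tag{2}$$

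$$|z_i(t)|\le\alpha_1(|z_i(0)|)+\alpha_2(\|v_i^*\|_t).\tag{3}$$

"Gain $\tau$" means $\gamma(s)=\tau s$.

**Assumption 2 (Admissible commands).** Each $v_i^c$ is continuously differentiable, with $|v_i^c|\le\bar v$ and $|\dot v_i^c|\le\bar a$, where $\bar v,\bar a>0$.

These are the assumptions of [1], with two relaxations. The gain need not be locally Lipschitz, and the agents may have different actuation systems. Among the lower bounds, only Theorem 3 with $n_a>1$ uses different systems.

### B. Intervention Ranges and Safety

Given $r_o,r_a\ge0$, an agent is *clear* if it is farther than $D+r_o$ from every obstacle and farther than $D+r_a$ from every other agent. A controller has *ranges* $(r_o,r_a)$ if $v_i^*=v_i^c$ until agent $i$ first ceases to be clear.

Such a controller is *$\gamma$-safe* if there is $\eta_0>0$ with the following property. For all actuation systems with gain $\gamma$ and all admissible commands, every maximal solution that starts with all agents clear and $c_{\tilde v}|z_i(0)|\le\eta_0$ exists for all $t\ge0$ and has no collision. For a linear gain we say *$\tau$-safe*.

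A *memoryless* controller is a bounded Borel map $v^*=\kappa(p,v^c)$, with $\kappa_i=v_i^c$ whenever agent $i$ is clear. Here $p$ stacks the agents' positions, and the obstacles are fixed.

The conventional QP is

$$v_i^*=\arg\min_v|v-v_i^c|^2\quad\text{subject to}\quad\frac{(p_j-p_i)^Tv}{|p_j-p_i|}\le b(|p_j-p_i|),\quad j\ne i.\tag{4}$$

The rate function $b$ is continuously differentiable and strictly increasing, with $b(D_s)=0$ for some $D_s\ge D$. In the notation of [1], $b(d)=-\alpha_V(\mu(d-D_s)-\mu(0))$. The relaxed QP of [1, Sec. III-B] may scale the right-hand sides by a factor in $[0,1]$ at a cost. It coincides with (4) whenever all distances exceed $D_s$.

### C. Timed Actuation Systems

It is convenient to describe counterexamples with an explicit clock. Fix $\bar u>0$ and $0<t_0<t_f$. A *timed system with gain $\gamma$* has the form

$$\dot x=F(t,x,u),\qquad\tilde v=G(t,x,u),\qquad x(t_0)=0,\qquad|u|\le\bar u.$$

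The maps $F$ and $G$ are locally Lipschitz, are globally Lipschitz in $x$ uniformly in $(t,u)$, and vanish for $t\notin[t_0,t_f]$. We require $|\tilde v(t)|\le\gamma(\mathrm{Lip}(u;[t_0,t]))$ for every Lipschitz input.

**Lemma 1.** For every timed system with gain $\gamma$ and every $\vartheta>0$, there is a time-invariant actuation system of the form (1) that satisfies Assumption 1 with gain $\gamma$ and has the following property. From $z(0)=0$, it produces the same error as the timed system for every measurable reference with $|v^*|\le\bar u$ throughout and $|v^*|\ge\vartheta$ on $[0,t_0]$.

The proof is in the Appendix.

## III. Two Obstructions to Safety

The first example limits how late any controller can act. The second exposes a weakness of (4) at points where the QP is strictly feasible.

### A. Cancellation of a Maneuver

**Example 1 (Gain $\tau$ can erase a maneuver of duration almost $2\tau$).** Fix $T\in(0,2\tau)$, and put $\epsilon=(2\tau-T)/6$ and $s=t-t_0$. Choose the following Lipschitz functions of $s$:

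- $\phi\ge0$ is supported in $[0,\epsilon]$ and has integral one;
- $\chi\in[0,1]$ equals one on $[2\epsilon,T+2\epsilon]$ and vanishes outside $[\epsilon,T+3\epsilon]$;
- $\psi=\max\{T+2\epsilon-s,0\}$.

With states $\xi,y\in\mathbb R^n$ and $\zeta=u-\xi-y$, define

$$\dot\xi=\phi u,\qquad\dot y=\frac{\chi\zeta}{2\epsilon},\qquad\tilde v=-\chi\left(\frac{u-\xi}{2}+\frac\zeta2+\frac{\psi\zeta}{4\epsilon}\right).\tag{5}$$

To check the gain, let $M$ be the Lipschitz constant of $u$ up to the current time. For $s\ge\epsilon$, $\xi$ is a fixed average of past inputs, so $|u-\xi|\le Ms$. Moreover, $|\zeta|\le M\epsilon$ at $s=\epsilon$, and afterwards $\dot\zeta=\dot u-\chi\zeta/(2\epsilon)$. Hence $|\zeta|\le2\epsilon M$ on $[\epsilon,T+2\epsilon]$, and there

$$|\tilde v|\le M\left(\frac s2+\epsilon+\frac{T+2\epsilon-s}{2}\right)\le\tau M.$$

On $[T+2\epsilon,T+3\epsilon]$ we have $\psi=0$ and $|\zeta|\le3\epsilon M$, so $|\tilde v|\le M(T/2+3\epsilon)=\tau M$. Thus (5) is a timed system with gain $\tau$.

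Now let $u$ equal a constant $u_0$ for $s\le2\epsilon$ and be arbitrary afterwards. Up to $s=2\epsilon$ the error vanishes, and at that time $\xi=u_0$ and $y=0$. On the window $[2\epsilon,T+2\epsilon]$,

$$v=u+\tilde v=u_0-\frac12\frac{d}{dt}(\psi y).$$

The product $\psi y$ vanishes at both ends. Therefore **the displacement over the window is exactly $Tu_0$, whatever the reference does.** ◇

### B. Loss of Lipschitz Continuity Outside the Safety Margin

**Example 2 (Three obstacles make (4) non-Lipschitz for every rate function).** Let $n=3$ and $v^c=(\bar v,0,0)$. Choose $d_2>D_s$ with $\beta:=b(d_2)<\bar v$. For $d_1\in(D_s,d_2)$, define $\omega\in(0,\pi/2)$ by $\cos\omega=b(d_1)/\beta$. Place obstacles at

$$d_1(\cos\omega,\pm\sin\omega,0)\qquad\text{and}\qquad(d_2,0,0).$$

Near the origin all distances exceed $D_s$. Zero is then strictly feasible, so the solution of (4) is continuous in $p$ [10, Sec. 3].

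At $p=(s,0,h)$, symmetry gives a solution $(v_1,0,v_3)$, and the constraints reduce to

$$v_1-\frac h{\ell_j}v_3\le B_j:=\frac{\varrho_jb(\varrho_j)}{\ell_j},\qquad j=1,2.$$

Here $\ell_1=d_1\cos\omega-s$ and $\ell_2=d_2-s$, while $\varrho_1$ and $\varrho_2$ are the distances to the outer obstacles and the middle one. Each $B_j$ is continuously differentiable in $(s,h^2)$. At the origin, $B_1=B_2=\beta$ and

$$\partial_s(B_1-B_2)=b'(d_2)-b'(d_1)+\frac{\beta^2-b(d_1)^2}{d_1b(d_1)}.$$

Fix $d_1$ so close to $D_s$ that this is positive.

The projection of $v^c$ onto constraint $j$ alone has

$$v_3=\frac{(\bar v-B_j)\,h/\ell_j}{1+h^2/\ell_j^2}.$$

Near the origin, this projection also satisfies the other constraint $l$ whenever $B_l-B_j\ge Ch^2$, for a constant $C$.

Take $p_\pm=(\pm Kh^2,0,h)$ with $K$ large and fixed. For small $h$, the solution is the projection onto constraint 2 at $p_+$ and onto constraint 1 at $p_-$. Since $d_1\cos\omega<d_2$, the two values of $v_3$ differ by at least a positive multiple of $|h|$, whereas $|p_+-p_-|=2Kh^2$. The solution is not Lipschitz in any neighborhood of the origin. ◇

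## IV. A Stopping Law and the Main Results

### A. Controllers with Memory

Choose $a\ge\bar a$ and $e>\gamma(a)$. Each agent passes its command unchanged until it first ceases to be clear. It then runs two phases.

*Phase 1.* If the reference has norm greater than $e$, reduce its norm to $e$ at rate $a$, keeping its direction. Call the resulting reference $u_1$, so that $|u_1|\le e$.

*Phase 2.* Measure time from the end of Phase 1 and put $T_w=2e/a$. Define

$$q(t)=p_i(t)-p_i(0)-\int_0^tv_i^*\,ds\quad(t\ge0),\qquad q(t)=-tu_1\quad(t<0),$$

and apply

$$v_i^*(t)=-\frac{q(t)-q(t-T_w)}{T_w}.\tag{6}$$

Thus the reference is minus a moving average of the tracking error, computed from positions alone.

**Theorem 1.** Let $\gamma(s)=\tau s$, $n\ge1$ and $D>0$.

1. Suppose that $r_o<2\tau\bar v$ and there is an obstacle, or that $r_a<4\tau\bar v$ and there are two agents. For every $\bar u\ge\bar v$, there are an actuation system with gain $\tau$, a placement of the bodies with all agents clear, and constant admissible commands such that, from $z_i(0)=0$, every controller with these ranges and $|v_i^*|\le\bar u$ leads to a collision.
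2. Suppose that $r_o>2\tau\bar v$, $r_a>4\tau\bar v$ and $\bar a\le\bar v/\tau$. With $a=\bar v/\tau$ and $e>\bar v$ sufficiently close to $\bar v$, the stopping law is $\tau$-safe for any number of agents and obstacles.

In part 1 the actuation system is chosen before the controller. Knowledge of the model, access to $z_i$, communication and discontinuous references are therefore of no help.

For a general gain, define

$$\rho=\inf_{a>0}\frac{(\bar v+\gamma(a))^2}{2a},\qquad\bar\rho=\inf_{a>0}\frac{(\max\{\bar v,\gamma(a)\}+\gamma(a))^2}{2a}.$$

**Theorem 2.** Let $\gamma\in\mathcal K$, $n\ge1$ and $D>0$.

1. If $r_o<\rho$, the conclusion of Theorem 1(1) holds with gain $\gamma$, for one agent and a suitable finite set of obstacles.
2. If $r_o>\bar\rho$, $r_a>2\bar\rho$ and $\bar a$ is sufficiently small, the stopping law with suitable $a$ and $e$ is $\gamma$-safe for any number of bodies.
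3. We have $\rho\le\bar\rho\le4\rho$. If $\gamma(a)/a$ is nondecreasing, then $\bar\rho=\rho$.

**Remark 1.** As $\bar v\downarrow0$, $\rho$ decreases to $\inf_a\gamma(a)^2/(2a)$. Hence, among arbitrary obstacles, slow commands permit arbitrarily small ranges if and only if $\inf_a\gamma(a)/\sqrt a=0$. The local Lipschitz hypothesis on $\gamma$ in [1] implies this condition. The gain $\gamma(a)=\sqrt a$ violates it.

### B. Memoryless Controllers

Call $(\bar p,c)$ *nominally reachable* if an error-free solution, meaning one with $\tilde v\equiv0$, starts with all agents clear and ends at $\bar p$. Its commands must be admissible, vanish near the initial time, and equal the constant $c$ near the final time.

**Theorem 3.** Let $\kappa$ be a $\tau$-safe memoryless controller, and let $(\bar p,c)$ be nominally reachable. If $k=\kappa(\cdot,c)$ is continuous near $\bar p$, then $k$ is Lipschitz on a neighborhood of $\bar p$. At each point of that neighborhood where its Jacobian $J$ exists,

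$$\tau\,\inf_{w>0}\|J\|_w\le1.\tag{7}$$

In particular, for a single agent, $k$ is $(1/\tau)$-Lipschitz near $\bar p$.

An error $\tilde v$ adds $J\tilde v$ to the reference rate. Inequality (7) is thus the pointwise counterpart of the self-loop condition $\gamma_{\tilde v}^{\tilde v}(s)<s$ in [1].

**Corollary 1.** For every $b$, $\bar v$ and $\bar a$, there are three obstacles in $\mathbb R^3$ with the following property. Let a bounded Borel feedback for one agent agree with (4) wherever all distances exceed $D_s$, as the relaxed QP does. For every $\tau>0$ and every prescribed initial clearance, some actuation system with gain $\tau$ and some admissible command produce a collision, starting with $z(0)=0$ and at least that clearance.

**Theorem 4.** Consider one agent and one obstacle with $n=1$.

1. Every $\tau$-safe memoryless controller that is continuous in position away from the obstacle's center has $r_o\ge(1+\sqrt3)\tau\bar v$. If it is the QP (4) with $b(d)=\alpha(d-D_s)$, then $\alpha\le1/(2\tau)$ and $r_o\ge4\tau\bar v$.
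2. Let $r_o>(1+\sqrt3)\tau\bar v$ and $\bar a\le a:=\bar v/(\sqrt3\tau)$. For $e>\tau a$ sufficiently close to $\tau a$, the QP (4) has range $r_o$ and is $\tau$-safe with

$$b(d)=\operatorname{sgn}(d-D_s)\left(\sqrt{e^2+2a|d-D_s|}-e\right),\qquad D_s=D+\frac{3e^2}{2a}.\tag{8}$$

**Remark 2.** The slope of (8) tends to $a/e$ as $d\downarrow D_s$, and these positions are nominally reachable with the constraint active. Since $a/e$ can be arbitrarily close to $1/\tau$, the constant in (7) is sharp.

**Remark 3.** Theorems 3 and 4 concern controllers that tolerate all actuation systems of gain $\tau$, whatever the other constants in Assumption 1. They do not conflict with [1, Theorem 1], whose parameters may depend on those constants.

## V. Properties of the Closed Loop and Proofs of the Main Results

We first bound the motion under the stopping law and prove Theorem 1 (Subsection A). We then build an actuation system that measures the reference rate and prove Theorem 2 (Subsection B). The same system can impose prescribed motions on a memoryless loop (Subsection C), which gives the remaining results (Subsections D and E).

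### A. Confinement Under the Stopping Law

**Proposition 1.** Suppose that $c_{\tilde v}|z_i(0)|<e-\gamma(a)$. Then the solution exists for all time and $|v_i^*|\le\max\{\bar v,e\}$. From the start of Phase 1, the agent stays in a ball of diameter at most

$$\Delta=\frac{(\max\{\bar v,e\}+e)^2}{2a}.$$

*Proof.* On successive intervals of length $T_w$, the closed loop in Phase 2 is a locally Lipschitz differential equation. The reference is continuous across the phases, because (6) gives $v_i^*(0)=u_1$. Hence $\tilde v_i$ is continuous.

As long as $|\tilde v_i|\le e$, we have $|\dot q|\le e$. Thus (6) gives $|v_i^*|\le e$ and $|\dot v_i^*|\le2e/T_w=a$. The same rate bound holds before Phase 2. By (2), $|\tilde v_i|$ starts below $e$ and cannot reach $e$. Together with (3), this gives global existence.

Integrating (6) yields

$$p_i(t)-p_i(0)=\frac{T_w}{2}u_1+\frac1{T_w}\int_{t-T_w}^t\big(q(t)-q(s)\big)\,ds.$$

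The last term has norm at most $eT_w/2$. So during Phase 2 the agent stays in the ball with center $p_i(0)+(e/a)u_1$ and radius $e^2/a$. This proves the claim if Phase 1 is empty.

Otherwise, let $m>e$ be the initial norm of the reference. Use its direction as an axis, with origin at the position where Phase 1 begins. At time $t$ of Phase 1, the agent lies within $et$ of the axis point $mt-at^2/2$, and $mt-at^2/2\ge et$. During Phase 2, it lies within

$$\frac{e(m-e)}a+\frac{e^2}a=\frac{em}a$$

of the axis point $(m^2+e^2)/(2a)$. Each of these balls is centered on the axis and meets it inside $[0,(m+e)^2/(2a)]$. All of them therefore lie in the ball that has this segment as a diameter. ∎

It follows that **the stopping law is $\gamma$-safe whenever $r_o\ge\Delta$ and $r_a\ge2\Delta$.** Indeed, an agent is at least $D+r_o$ from every obstacle when it starts to stop, and its later displacement is at most $\Delta$. Two agents are at least $D+r_a$ apart until both have started to stop. From then on, each has displacement at most $\Delta$.

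*Proof of Theorem 1.* For part 2, $\Delta=2e^2\tau/\bar v$ tends to $2\tau\bar v$ as $e\downarrow\bar v$.

For part 1, suppose first that $r_o<2\tau\bar v$. Choose $T<2\tau$ and $d_0\in(0,D)$ with $\bar vT+d_0>D+r_o$. Apply Lemma 1 to Example 1 with $\vartheta=\bar v$. Command the agent straight at the obstacle with speed $\bar v$, and place it so that its distance is $\bar vT+d_0$ when the window opens.

The agent is clear until then, so its reference is constant. When the window closes, its distance is $d_0<D$.

If $r_a<4\tau\bar v$, give two agents this same actuation system and opposite commands of speed $\bar v$. Let their distance be $2\bar vT+d_0>D+r_a$ when the window opens. It is $d_0$ when the window closes. In both cases, place any other bodies far away. ∎

### B. An Actuation System That Measures the Reference Rate

Fix $\epsilon>0$ and set $t_l=t_0+l\epsilon$. Let $\phi\ge0$ be Lipschitz and supported in $[0,1]$, with $\int\phi=1$ and $\int_0^1|\phi-1|\le\epsilon$. Introduce finitely many states

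$$\dot\xi_l=\epsilon^{-1}\phi\big((t-t_{l-1})/\epsilon\big)\,u.$$

After time $t_l$, the state $\xi_l$ holds an average of $u$ over $[t_{l-1},t_l]$. Put

$$M_0=M_1=0,\qquad M_l=\max_{2\le j\le l}|\xi_j-\xi_{j-1}|/\epsilon.$$

Let $m(t)$ be piecewise linear, with $m(t_0)=0$ and $m(t_{l+1})=M_l$. Define

$$\tilde v=\Pi_{\Gamma(m(t))}\big(W(t,u)\big).\tag{9}$$

Here $\Gamma$ is Lipschitz and nondecreasing with $0\le\Gamma\le\gamma$. The *programmed error* $W$ is Lipschitz and vanishes outside a bounded interval beginning at $t_0$. We use enough states to cover that interval.

**Proposition 2.** System (9) is a timed system with gain $\gamma$, and $m$ is nondecreasing. If $u$ is continuous at $s$ and $s'$, where $t_0<s<s'<t$, then

$$\liminf_{\epsilon\to0}m(t)\ge\frac{|u(s')-u(s)|}{s'-s}.$$

*Proof.* On $[t_l,t_{l+1}]$, the value $m(t)$ depends only on completed averages and lies between $M_{l-1}$ and $M_l$. Each difference $\xi_j-\xi_{j-1}$ is an average of $u(\cdot)-u(\cdot-\epsilon)$. Hence $m(t)\le\mathrm{Lip}(u;[t_0,t])$, which gives the gain. The regularity conditions hold because $\Pi_R(x)$ is Lipschitz in $(R,x)$.

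For the last claim, telescope the differences between the averages over the intervals containing $s$ and $s'$. These two averages converge to $u(s)$ and $u(s')$. ∎

*Proof of Theorem 2.* Part 2 follows from Proposition 1, by taking $a$ nearly optimal in the definition of $\bar\rho$, $e$ close to $\gamma(a)$, and $\bar a\le a$.

The inequalities in part 3 are immediate. Suppose that $\gamma(a)/a$ is nondecreasing and $\gamma(a)>\bar v$. With $a_0=\gamma^{-1}(\bar v)$,

$$\frac{(\bar v+\gamma(a))^2}{2a}\ge\frac{2\bar v\gamma(a)}a\ge\frac{2\bar v^2}{a_0}=\frac{(\bar v+\gamma(a_0))^2}{2a_0}.$$

Thus only values with $\gamma(a)\le\bar v$ matter for $\rho$, and $\rho=\bar\rho$.

We prove part 1 in three steps.

**Step 1: The actuation system.** Choose $0<\eta<\min\{1,\bar v\}/2$ with $\rho':=(1-2\eta/\bar v)^2\rho>r_o$. Let $\hat\gamma=\min\{\gamma,\bar u+1\}$, and choose $\Gamma$ as in (9) with $\hat\gamma-\eta\le\Gamma\le\hat\gamma$. For a unit vector $\nu$, program $W=(\bar u+1)\nu$ on $I=[t_1,t_1+\rho/\eta]$. Then $\tilde v=\Gamma(m)\nu$ on $I$. Realize this system by Lemma 1.

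Consider any reference bounded by $\bar u$ that equals $\bar v\nu$ up to $t_1$. Let $y$ be piecewise linear with $y(t_l)=\nu^T\xi_l-2\eta$ for $l\ge1$, and let $M(t)=M_l$ on $(t_{l-1},t_l]$. Then

$$y(t_1)=\bar v-2\eta,\qquad|\dot y|\le M,\qquad m(t+2\epsilon)\ge M(t).$$

On each sampling interval, $\int u$ differs from $\epsilon\xi_l$ by at most $\bar u\epsilon^2$. The interpolation and the shift by $2\epsilon$ contribute only boundary terms of order $\epsilon$. Hence, for $t\in I$,

$$X(t):=\nu^T\big(p(t)-p(t_1)\big)\ge\int_{t_1}^t\big(y+\hat\gamma(M)+\eta\big)\,ds-C\epsilon,\tag{10}$$

where $C$ is independent of $\epsilon$ and of the reference.

**Step 2: The displacement reaches $\rho'-C\epsilon$.** Note that $y\ge-\bar u-1$. If $y+\gamma(M)>0$ throughout $I$, the integrand in (10) is at least $\eta$, and the claim follows.

Otherwise, let $t_*$ be the first zero of $y+\gamma(M)$. It exists because this function only jumps upward. Up to $t_*$ we have $\gamma(M)\le\bar u+1$, so $\hat\gamma(M)=\gamma(M)$. For $y+\gamma(M)\ge0$, define

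$$\Phi(y,M)=\inf_{a\ge M,\ a>0}\frac{(y+\gamma(a))^2}{2a}.$$

This function is nondecreasing in both arguments.

For $M>0$, the infimum may be restricted to those $a$ with $(y+\gamma(a))^2/a\le(y+\gamma(M))^2/M$. Since $\gamma(a)\ge\gamma(M)$, each such $a$ satisfies $(y+\gamma(a))/a\le(y+\gamma(M))/M$. Therefore, for $h\ge0$,

$$0\le\Phi(y+h,M)-\Phi(y,M)\le\frac{y+\gamma(M)}M\,h+\frac{h^2}{2M}.$$

Because $|\dot y|\le M$, we obtain $\dot\Phi\ge-(y+\gamma(M))$ almost everywhere between jumps of $M$. This also holds when $M=0$, since $y$ is then constant. Jumps of $M$ do not decrease $\Phi$, and $\Phi=0$ at $t_*$. Consequently,

$$\int_{t_1}^{t_*}\big(y+\gamma(M)\big)\,ds\ge\Phi(\bar v-2\eta,0)\ge\rho'.$$

**Step 3: The obstacles.** Choose $\epsilon$, $r'$ and $r''$ with $r_o<r'<r''<\rho'-C\epsilon$ and $r''<r'+D$. Put finitely many obstacles on the sphere of radius $\bar vt_1+r'+D$ about $p(0)$. Make them so dense that every point of the concentric sphere of radius $\bar vt_1+r''$ is a collision.

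Under the command $\bar v\nu$, the agent is clear up to $t_1$. By Step 2, it later crosses the smaller sphere. ∎

### C. Motions That the Actuation Systems Can Impose

Fix a $\tau$-safe memoryless controller with $|\kappa_i|\le\bar u$, and a constant command $c$. Let $\Omega$ be an open set on which $k=\kappa(\cdot,c)$ is continuous.

Take an error-free solution as in the definition of nominal reachability, ending in $\Omega$. Precede it by a short error-free motion during which all agents stay clear. In this motion, each command equals a small nonzero constant on $[0,t_0]$, then attains the rate $\bar a$, and returns to zero with no net displacement. Call the resulting final time $s_0$.

Continue from $s_0$ along a polygonal path $P$ in $\Omega$, with finitely many legs $[s_{l-1},s_l]$ and velocities $x^l$. The *level* of agent $i$ is

$$a_i(t)=\max\{\bar a,\ \mathrm{Lip}(k_i\circ P;[s_0,t])\}.$$

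The whole motion is a *route* if, for all $i$ and $l$,

$$\max_{t\in[s_{l-1},s_l]}\big|x_i^l-k_i(P(t))\big|<\tau a_i(s_{l-1}).\tag{11}$$

In words, each leg uses only an error that earlier changes of the reference have already permitted. The levels of a route are their final values.

**Proposition 3.** No route contains a collision. The levels of the routes that end in any given bounded set are uniformly bounded.

*Proof.* On leg $l$, program $W_i(t,u)=x_i^l-u$. During the first $\iota$ time units of the leg, interpolate linearly from the preceding program, which is zero before $s_0$.

The equations $\dot p_i=k_i(p)+W_i(t,k_i(p))$ have a solution on the first transition by Peano's theorem. After that, the velocity is prescribed. As $\iota\to0$, these solutions converge uniformly to $P$, and their references converge uniformly to $k\circ P$.

Each inequality (11) is strict and is certified by a single earlier difference quotient of the reference. For small $\iota$, the inequalities therefore persist for the programmed errors, including on the transitions by convexity.

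Now use (9) with $\Gamma(s)=\tau s$. By Proposition 2, the projection is inactive along this motion when $\epsilon$ is small. By Lemma 1, the motion is a closed-loop solution for actuation systems of gain $\tau$ with $z_i(0)=0$. This proves the first claim.

For the second, let $R$ bound the distances between bodies at the end of the route, and choose $S>\bar uR/D$. Suppose that $\tau a_i>S+\bar u$ for some $i$. For small $\iota$ and $\epsilon$, agent $i$ also has $\tau m>S+\bar u$ from the end of the route onward.

After one more short transition, program zero error for the other agents. For agent $i$, program $W_i=S\nu-u$, where the unit vector $\nu$ points to the final position of another body. In any continuation, agent $i$ has velocity $S\nu$, and that body has speed at most $\bar u$. Within time $R/S$, their distance falls to at most $\bar uR/S+O(\iota)<D$. This contradicts $\tau$-safety, so every level is at most $(S+\bar u)/\tau$. ∎

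**Proposition 4.** Let $U\subseteq\Omega$ be an open set of endpoints of routes.

1. The map $k$ is locally Lipschitz on $U$.
2. Suppose that $k$ has Jacobian $J$ at $p\in U$, and define

$$\Psi(a)_i=\max\Big\{a_i,\ \max_{|d_j|\le\tau a_j\ \forall j}\big|[J(k(p)+d)]_i\big|\Big\}.$$

For every integer $N\ge1$ and every $\varepsilon>0$, some route ends within $\varepsilon$ of $p$ with levels at least $\Psi^N(\bar a\mathbf 1)-\varepsilon\mathbf 1$.

*Proof.* **Property 1:** Fix $p\in U$. Choose a basis of the configuration space whose vectors $x$ satisfy $|x_i-k_i(p)|<\tau\bar a/2$ for all $i$.

In a small ball about $p$, any leg with one of these velocities satisfies (11). It can therefore be appended to a route ending at its starting point. Proposition 3 bounds the difference quotients of $k$ along all such legs. Hence $k$ is Lipschitz in each coordinate of this basis, and so on a small parallelepiped about $p$.

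**Property 2:** For $\theta\in(0,1)$, define $\Psi_\theta$ by restricting the inner maximum to $|d_j|\le\theta\tau a_j$ and multiplying it by $\theta$. Put $a^l=\Psi_\theta^l(\bar a\mathbf 1)$.

To a route ending at $p$, append $N$ rounds, each consisting of $n_a$ legs of duration $h$. In round $l+1$, leg $i$ has velocity $k(p)+d$, where $d$ attains the inner maximum in $\Psi_\theta(a^l)_i$.

All these legs lie within $O(h)$ of $p$. As $h\to0$, the error used on a leg tends to $d$, and the difference quotient of $k$ over the leg tends to $J(k(p)+d)$. Since $\theta<1$ and $a^l>0$, induction shows that, for small $h$, every leg satisfies (11) and the levels after $l$ rounds are at least $a^l$. Finally, let $\theta\uparrow1$ and use continuity. ∎

### D. Necessity of the Small-Gain Inequality

*Proof of Theorem 3.* Stop the error-free solution a short time $h$ before it reaches $\bar p$. From there, a single leg of duration $h$ to any point sufficiently near $\bar p$ has velocity close to $k(\bar p)$, and so satisfies (11). Thus a neighborhood of $\bar p$ consists of endpoints of routes. Proposition 4(1) gives Lipschitz continuity.

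At a point with Jacobian $J$, define, for $w\ge0$,

$$\mathcal T(w)_i=\max\{|[Jd]_i|:\ |d_j|\le w_j\ \forall j\}.$$

This map is continuous, monotone and positively homogeneous. For $w>0$ it satisfies $\|J\|_w=\max_i\mathcal T(w)_i/w_i$.

We use a standard argument of nonlinear Perron–Frobenius theory [17]. Brouwer's theorem, applied to the normalization of $\mathcal T(w)+\varepsilon\mathbf 1$ on the unit simplex, gives $w^\varepsilon>0$ with

$$\mathcal T(w^\varepsilon)+\varepsilon\mathbf 1=\Lambda_\varepsilon w^\varepsilon.$$

Then $\Lambda_\varepsilon\ge\inf_w\|J\|_w$. Passing to a subsequence as $\varepsilon\to0$ gives $w^0$ in the simplex with $\mathcal T(w^0)=\Lambda w^0$ and $\Lambda\ge\inf_w\|J\|_w$.

Comparing $d$ with $-d$ shows that $\Psi(a)\ge\tau\mathcal T(a)$. Hence

$$\Psi^N(\bar a\mathbf 1)\ge\bar a(\tau\Lambda)^Nw^0.$$

Propositions 3 and 4(2) bound the left side uniformly in $N$. Thus $\tau\Lambda\le1$, which proves (7). ∎

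*Proof of Corollary 1.* Reduce $\bar v$ if necessary so that $\bar v<\sup b$, and take the obstacles of Example 2. The feedback is then a memoryless controller for every sufficiently large $r_o$.

Start far out on the negative first axis and raise the command to $(\bar v,0,0)$. The error-free agent then moves along the axis with speed $\min\{\bar v,B_1,B_2\}>0$ and reaches the origin. There the feedback is continuous but not locally Lipschitz.

As in the proofs of Theorem 3 and Proposition 4(1), routes ending near the origin then have unbounded levels. Apply the construction in the proof of Proposition 3. With a single agent, the remaining motion is prescribed and the reference is bounded and measurable. The solution therefore exists up to the collision. ∎

### E. The Best Memoryless Controller on a Line

*Proof of Theorem 4.* Measure position $x$ and velocity toward the obstacle, with $x=0$ at distance $D+r_o$. Use the command $c=\bar v$. Then $k(x)=\bar v$ for $x\le0$, and passing $x=r_o$ is a collision.

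**Part 1:** Consider the routes whose polygonal part starts at a negative $x$. Every negative $x$ is such a starting point. Let $a_*\ge\bar a$ be the supremum of their levels. A route ending at a negative point can be extended to zero, so Proposition 3 gives $a_*<\infty$.

We claim that every $x$ with $k>-\tau a_*$ on $(-\infty,x]$ is the endpoint of a route. This is clear for $x<0$. Otherwise, choose a route whose level $a$ satisfies $k>-\tau a$ on this interval. If it passes $x$, truncate it. If not, extend it to $x$ by short legs with positive velocities that differ from $k$ by less than $\tau a$.

Since routes contain no collision, there is a first point $x_*\le r_o$ with $k(x_*)=-\tau a_*$. Proposition 4 applies on $U=(-\infty,x_*)$.

At a point of differentiability in $U$, the iterates $\Psi^N(\bar a)$ increase to a limit $a_\infty\in[\bar a,a_*]$. This limit satisfies $|k'|(|k|+\tau a_\infty)\le a_\infty$. Therefore, almost everywhere on $U$,

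$$|k'|\left(\frac{|k|}{a_*}+\tau\right)\le1.\tag{12}$$

The function $k$ is locally Lipschitz on $U$ and continuous at $x_*$. Integrating (12) over $[0,x_*]$ gives

$$r_o\ge\int_{-\tau a_*}^{\bar v}\left(\frac{|u|}{a_*}+\tau\right)du=\frac{\bar v^2}{2a_*}+\tau\bar v+\frac32\tau^2a_*\ge(1+\sqrt3)\tau\bar v.$$

For a linear rate function, $|k'|=\alpha$ wherever $-\tau a_*<k<\bar v$. At the two ends of this range, (12) gives $2\alpha\tau\le1$ and $1/\alpha\ge\bar v/a_*+\tau$. Hence

$$r_o\ge\frac{\bar v+\tau a_*}{\alpha}\ge\frac{(\bar v+\tau a_*)^2}{a_*}\ge4\tau\bar v.$$

**Part 2:** With $d$ denoting the distance, the QP gives $v^*=\min\{v^c,b(d)\}$, and $\dot d=-(v^*+\tilde v)$. The function (8) satisfies

$$b'=\frac a{|b|+e},\qquad b(D)=-e,\qquad b\left(D+\frac{\bar v^2+2e\bar v+3e^2}{2a}\right)=\bar v.$$

The last fraction tends to $(1+\sqrt3)\tau\bar v$ as $e\downarrow\tau a$. So the controller has range $r_o$ for $e$ close to $\tau a$.

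Suppose that $c_{\tilde v}|z(0)|<e-\tau a$. At almost every time, either $\dot v^*=\dot v^c$, or $v^*=b(d)$ and $\dot v^*=b'(d)\dot d$. In both cases $|\dot v^*|\le a$, as long as $|\tilde v|\le e$. By (2) and continuity, $|\tilde v|$ never reaches $e$.

At $d=D$ we would then have $\dot d\ge e-|\tilde v|>0$, so $d$ never reaches $D$. Global existence follows from (3). ∎

## VI. Conclusions

Under the actuation model of [1] with linear gain $\tau$ and command rate at most $\bar v/\tau$, the infimal intervention distances for bounded references are $2\tau\bar v$ for obstacles and $4\tau\bar v$ between agents. For continuous memoryless controllers that tolerate the whole class, Lipschitz continuity and small gain are necessary near nominally reachable configurations. On a line, giving up memory raises the obstacle constant from $2$ to $1+\sqrt3$, and a linear barrier rate requires at least $4$.

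These are worst-case statements, and a particular plant may need less clearance. The stopping law also parks an agent permanently, so it says nothing about progress after an intervention. Two questions remain open: the best memoryless constant for $n\ge2$, and the best ranges when agents must resume their commands.

## Appendix: Proof of Lemma 1

Put $s=t_0/3$. Choose Lipschitz functions with values in $[0,1]$ as follows:

- $h_1=1$ on $(-\infty,t_f]$ and $h_1=0$ on $[t_f+1,\infty)$;
- $h_2=0$ on $(-\infty,s]$ and $h_2=1$ on $[2s,\infty)$;
- $h_3=0$ on $[0,\vartheta/2]$ and $h_3=1$ on $[\vartheta,\infty)$;
- $h_4=1$ on $(-\infty,2s]$ and $h_4=0$ on $[t_0,\infty)$.

With $z=(\sigma,x)$ and $u=\Pi_{\bar u}(v^*)$, define

$$\dot\sigma=h_1(\sigma)\max\{h_2(\sigma),h_3(|v^*|)\},$$

$$\dot x=F(\sigma,x,u)-h_4(\sigma)x,\qquad v=v^*+G(\sigma,x,u).$$

These maps are locally Lipschitz. If $z(0)=0$ and $|v^*|\ge\vartheta$ on $[0,t_0]$, then $\sigma(t)=t$ up to $t_f$ and $x(t_0)=0$. So the timed system is reproduced. Below, $C$ denotes constants independent of the input and the initial state.

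To verify (2), let $t'$ be the first time at which $\sigma\ge2s$. If there is no such time, the error vanishes identically. Before $t'$, we have $\dot x=-x$. After $t'$, the clock runs at unit speed until it passes $t_f$. Thus the error vanishes outside $[t',t'+t_f]$.

If $\sigma(0)\le t_0$, the timed system begins with a state of norm at most $\exp(-t')|x(0)|$. Compare it with the zero-state response by Grönwall's inequality. Since $\Pi_{\bar u}$ is nonexpansive,

$$|\tilde v(t)|\le C\exp(-t')|x(0)|+\gamma(\|\dot v^*\|_t).$$

If $\sigma(0)>t_0$, then $t'=0$ and $|z(0)|>t_0$. Grönwall's inequality gives $|\tilde v|\le C(1+|x(0)|)$, which is at most a constant multiple of $|z(0)|$. In both cases (2) holds with $\lambda=1$, because $\exp(-t')\le\exp(t_f)\exp(-t)$ on $[t',t'+t_f]$.

To verify (3), suppose first that $|z(0)|\le s$ and $\|v^*\|_t\le\vartheta/2$. Then the clock does not move, and $|z(t)|\le|z(0)|$. In every other case,

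$$1\le\frac{|z(0)|}s+\frac{2\|v^*\|_t}{\vartheta}\qquad\text{and}\qquad|z(t)|\le C(1+|z(0)|).$$

Hence (3) holds with linear $\alpha_1$ and $\alpha_2$. ∎
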